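\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\B{\mathbb{B}}
\def\G{\mathbb{G}}
\def\C{\mathcal{C}}
\def\N{\mathcal{N}}
\def\I{\mathcal{I}}
\def\D{\Delta}
\def\th{\theta}
\def\s{\sigma}
\def\vp{\varphi}
\def\e{\varepsilon}
\def\df{\mathrm{d}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\toD{\stackrel{d}{\to}}

\title{Efficient and rate-optimal estimation of scale functions for spectrally negative L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
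\maketitle

\begin{abstract}
We estimate the $q$-scale functions of an arbitrary spectrally negative L\'evy process from $n$ increments with step $\D_n$. No jumps are observed, and no moment, smoothness or net profit condition is imposed. With $T_n=n\D_n$, the estimator attains the minimax rate $T_n^{-1/2}+\D_n/\log T_n$ for every bounded sequence of steps. Centred at the true scale function, it satisfies a functional central limit theorem whenever $n\D_n^3=O(\log^2T_n)$, and it is then efficient even among estimators that use the whole path. With a Gaussian component, $n\D_n^4=o(\log^3T_n)$ suffices. Lower bounds show that both thresholds are of the right order.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a L\'evy process on $(\Omega,\mathcal F,\P)$ with $X_0=0$ and without positive jumps, such that $-X$ is not a subordinator. Its {\it Laplace exponent}, determined by $\E[e^{\th X_t}]=e^{t\psi(\th)}$, is
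\[
\psi(\th)=b\th+\frac{\s^2}{2}\th^2+\int_0^\infty\big(e^{-\th z}-1+\th z\mathbf 1_{\{z\le1\}}\big)\,\nu(\df z),\qquad \Re\th\ge0,
\]
where $\int(1\wedge z^2)\,\nu(\df z)<\infty$. Fix $q\ge0$ and let $\Phi(q)$ be the largest nonnegative root of $\psi=q$. The {\it $q$-scale function} $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and nondecreasing on $[0,\infty)$, is positive on $(0,\infty)$, and satisfies
\[
\int_0^\infty e^{-\th x}W^{(q)}(x)\,\df x=\frac1{\psi(\th)-q},\qquad \Re\th>\Phi(q).
\]
Its companion is $Z^{(q)}(x)=1+q\int_0^xW^{(q)}(y)\,\df y$.

These functions solve the exit problems for $X$, and so they enter formulas for ruin and dividends. For instance, if $\psi'(0+)>0$, an insurer with surplus $x+X_t$ is ruined with probability $1-\psi'(0+)W^{(0)}(x)$. We refer to Kyprianou \cite{k14}, and to Kuznetsov {\it et al.} \cite{kkr}, who also treat numerical Laplace inversion when $\psi$ is known.

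When $\psi$ is unknown, most statistical work concerns ruin-related quantities. Pitts \cite{p94} and Politis \cite{p03} obtained limit theorems for plug-in estimators in compound models with observed claims. For L\'evy risk models, Zhang and Yang \cite{zy13,zy14} gave risk bounds for Fourier estimators of the ruin probability at high and at low frequency. Shimizu and Zhang \cite{sz19} proved asymptotic normality of a Laguerre series estimator.

The closest work is that of Irie and Shimizu \cite{is24}, who treat general $q$. They take $X_t=ct+\s B_t-L_t$, with a Brownian motion $B$, a subordinator $L$ and a known constant $c$. They assume the net profit condition and a moment of $\nu$ of order greater than four. Their data are the values $X_{j\D_n}$, $j\le n$, where $n\D_n^2\to0$, together with all jumps above a vanishing threshold. Their Theorem 3.2 states that $\sqrt{T_n}(\wh W^{(q)}_K(x)-W^{(q)}_K(x))$ is asymptotically normal, where $T_n=n\D_n$, the point $x$ is fixed, and $W_K^{(q)}$ is a Laguerre approximation of {\it fixed} order $K$. The passage to $W^{(q)}$ itself is left open in their Remark 3.5, even for consistency.

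We construct a different estimator, which uses only the values $X_{j\D_n}$ and applies to every $X$ as above. Our results are as follows.
\begin{itemize}
\item It estimates $W^{(q)}$ itself at the rate $T_n^{-1/2}+\D_n/\log T_n$ for all bounded steps, and this rate is minimax (Theorems \ref{thm:rate} and \ref{thm:lower}).
\item It satisfies a functional central limit theorem, jointly for $W^{(q)}$ and $Z^{(q)}$, with an explicit covariance. The variance equals the information bound for continuous observation (Theorems \ref{thm:clt} and \ref{thm:eff}).
\item For $\D_n=n^{-\beta}$ with $\beta<1$, the range $\beta>1/2$ of \cite{is24} becomes $\beta\ge1/3$ in general and $\beta\ge1/4$ when $\s>0$. Below these values, no estimator is uniformly $\sqrt{T_n}$-consistent (Corollary \ref{cor:sharp}).
\end{itemize}
Theorem \ref{thm:jumps} gives the corresponding limit theorem for the richer data of \cite{is24}.

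Several of our tools come from earlier work. Working with two derivatives of the empirical characteristic function is familiar from the estimation of L\'evy measures; see Neumann and Rei\ss\ \cite{nr09} and the Donsker theorems of Nickl {\it et al.} \cite{nrst}. Truncated inversion of empirical Laplace transforms is studied by den Boer and Mandjes \cite{dm17}. Duval and Kappus \cite{dk19} choose a cut-off by thresholding the empirical characteristic function. Oscillating alternatives are classical in lower bounds for deconvolution; see Fan \cite{f91}. What makes these tools work here without assumptions is that, on a vertical line, the second derivative of $1/(\psi-q)$ is always $O(|\psi-q|^{-2})$, and that this bound is stable under the sampling error.

Section \ref{sec:rep} gives the representation behind the estimator, and Section \ref{sec:inf} states the main theorems. The Appendix studies the auxiliary statistics and contains the longer proofs.

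\begin{flushleft}{\bf\large Notation}\end{flushleft}
\begin{itemize}
\item We fix $a>\Phi(q)$, that is, $a>0$ with $\psi(a)>q$; see Remark \ref{rem:a}. We put $\th_u=a+iu$ for $u\in\R$, and $F=1/(\psi-q)$.
\item $W_0=W^{(q)}$ and $W_1(x)=\int_0^xW^{(q)}(y)\,\df y$, so that $Z^{(q)}=1+qW_1$. Moreover, $V_k=W_k*W_0$. These functions vanish on $(-\infty,0)$. The indices $k,l$ range over $\{0,1\}$.
\item $\C_M$ is the class of Laplace exponents with
\[
|b|+\s^2+\int(1\wedge z^2)\,\nu(\df z)\le M,\qquad \psi(a)\ge q+1/M.
\]
Every exponent with $\psi(a)>q$ lies in some $\C_M$.
\item $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants. These depend only on $a,q,M$, on the bound $\bar\D$ in \eqref{obs}, and on the orders of the moments and derivatives involved. In statements about a fixed process they may depend on that process.
\item $\I_A[f](x)=(2\pi)^{-1}\int_Ae^{\th_ux}f(\th_u)\,\df u$ for $A\subset\R$, and $\I=\I_\R$.
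\item $\|f\|_a=\sup_{x>0}x^2e^{-ax}|f(x)|$. With this norm, $\B_a$ is the separable Banach space of continuous $f$ on $(0,\infty)$ such that $x^2e^{-ax}f(x)$ has a finite limit at $0$ and vanishes at $\infty$. If $u\mapsto f(\th_u)$ is integrable on $A$, then $x^{-2}\I_A[f]\in\B_a$ and
\begin{equation}\label{L1}
\|x^{-2}\I_A[f]\|_a\le\int_A|f(\th_u)|\,\df u.
\end{equation}
\item $B$ is the standard Brownian motion in the L\'evy--It\^o decomposition of $X$, and $\wt N(\df t,\df z)$ is the compensated jump measure of $-X$.
\end{itemize}

\section{Integral representation of $q$-scale functions}\label{sec:rep}

\subsection{The Laplace exponent on a vertical line}

Define the even functions
\[
g(u)=\psi(a+|u|),\qquad \rho(u)=\psi(a)-\Re\psi(\th_u),\qquad h(u)=\s^2u^2+\int(1\wedge u^2z^2)\,\nu(\df z).
\]
Both $g$ and $h$ are continuous and nondecreasing on $[0,\infty)$. Comparisons of the following kind are standard, but we need the constants to be uniform.

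\begin{lemma}\label{lem:psi}
For $\psi\in\C_M$ and $u\in\R$, the following hold.
\begin{itemize}
\item[(a)] $|\psi(\th_u)-q|\asymp g(u)$, \ $1+|u|\lesssim g(u)\lesssim1+u^2$, \ and $g(2u)\lesssim g(u)$.
\item[(b)] $0\le\rho(u)\le2h(u)\lesssim g(u)$.
\item[(c)] $|\psi'(\th_u)|^2\lesssim1+\rho(u)$, \ $|u\psi'(\th_u)|\lesssim g(u)$, \ and $|\psi''(\th_u)|\lesssim1$.
\item[(d)] $g(u)\asymp u+u\int_1^uh(v)v^{-2}\,\df v$ for $u\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}See Section \ref{pf:psi}.\end{proof}

By convexity, $\psi(t)/t$ is nondecreasing. Hence
\begin{equation}\label{tail}
\int_U^\infty g(u)^{-2}\,\df u\le\frac{a+U}{g(U)^2}\lesssim\frac1{g(U)},\qquad U\ge0.
\end{equation}
We shall also use
\begin{equation}\label{Gamma}
\Gamma(\th,\th'):=\psi(\th+\th')-\psi(\th)-\psi(\th')=\s^2\th\th'+\int(e^{-\th z}-1)(e^{-\th'z}-1)\,\nu(\df z),
\end{equation}
which satisfies
\begin{equation}\label{Gbd}
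0\le\Gamma(\th_u,\th_{-u})=\psi(2a)-2\psi(a)+2\rho(u)\lesssim g(u).
\end{equation}

\subsection{An absolutely convergent inversion formula}

For $f$ holomorphic near $\th_u$, put
\[
[f]_u=|f(\th_u)|+g(u)^{1/2}|f'(\th_u)|+\tfrac12g(u)|f''(\th_u)|.
\]
Leibniz's rule gives $[f_1f_2]_u\le[f_1]_u[f_2]_u$. Since $F'=-\psi'F^2$ and $F''=2\psi'^2F^3-\psi''F^2$, Lemma \ref{lem:psi} gives $[F]_u\lesssim g(u)^{-1}$. It also gives $[\th^{-k}]_u\lesssim1$. Therefore
\begin{equation}\label{second}
|(\th^{-k}F)''(\th_u)|\lesssim g(u)^{-2},\qquad |(\th^{-k}F^2f)''(\th_u)|\lesssim g(u)^{-3}[f]_u.
\end{equation}

\begin{lemma}\label{lem:rep}
Let $\psi(a)>q$.
\begin{itemize}
\item[(a)] $W_k=x^{-2}\I[(\th^{-k}F)'']$ on $(0,\infty)$.
\item[(b)] $V_k=\I[\th^{-k}F^2]$ on $\R$. If $\s>0$, then $V_k\in C^1(\R)$ and $V_k'=\I[\th^{1-k}F^2]$.
\item[(c)] Let $\psi^*$ be another Laplace exponent with $\psi^*(a)>q$ and $(\psi^*-\psi)(\th_u)=O(g(u)^{1/2})$. With the obvious notation, $W^*_k-W_k=-\I[\th^{-k}FF^*(\psi^*-\psi)]$ on $(0,\infty)$.
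\end{itemize}
\end{lemma}
\begin{proof}
The functions $x^2W_k$, $V_k$ and $W_k^*-W_k$, multiplied by $e^{-ax}$, are integrable, and they are continuous on the stated sets. Their Fourier transforms are the expressions in brackets, evaluated at $\th_u$. These are integrable by \eqref{second} and Lemma \ref{lem:psi}(a), so Fourier inversion applies. If $\s>0$, then $g(u)\asymp1+u^2$, and we may differentiate under the integral in (b).
\end{proof}

The next lemma describes how the integrand in (a) reacts to an error in $\psi$.

\begin{lemma}\label{lem:pert}
There is $s_0=s_0(a,q,M)>0$ such that, if $\psi\in\C_M$ and $[f]_u\le sg(u)$ with $s\le s_0$, then $(\psi+f)(\th_u)\ne q$ and
\[
\Big|\Big\{\th^{-k}\Big(\frac1{\psi+f-q}-F+F^2f\Big)\Big\}''(\th_u)\Big|\lesssim\frac{s^2}{g(u)^2}.
\]
\end{lemma}
\begin{proof}
We have $[Ff]_u\lesssim s$, so $[Ff]_u\le1/2$ if $s_0$ is small. Near $\th_u$, the expression in round brackets equals $F\sum_{j\ge2}(-Ff)^j$, whose $[\cdot]_u$-norm is $\lesssim s^2/g(u)$. Multiply by $\th^{-k}$, and bound the second derivative by $2/g(u)$ times the norm.
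\end{proof}

\section{Statistical inference: Main theorems}\label{sec:inf}

\subsection{Sampling scheme}

The triplet $(b,\s^2,\nu)$ is unknown. We observe $Y_j=X_{j\D_n}-X_{(j-1)\D_n}$ for $j=1,\dots,n$, and we always assume that
\begin{equation}\label{obs}
0<\D_n\le\bar\D<\infty,\qquad T_n=n\D_n\to\infty.
\end{equation}

\begin{defn}
Put
\[
\wh\vp(\th)=\frac1n\sum_{j=1}^ne^{\th Y_j},\qquad \wh U=T_n\wedge\inf\{u\ge0:|\wh\vp(\th_u)|\le T_n^{-1/8}\}.
\]
The entire function $\wh\vp$ has no zero on the segment $\{\th_u:|u|\le\wh U\}$. Near this segment, let $\wh\psi=\D_n^{-1}\log\wh\vp$, with the holomorphic branch that is real at $a$. For $x>0$, define
\begin{equation}\label{est}
\wh W_k(x)=\frac1{2\pi x^2}\int_{-\wh U}^{\wh U}e^{\th_ux}\Big(\frac{\th^{-k}}{\wh\psi-q}\Big)''(\th_u)\,\df u.
\end{equation}
If $\wh\psi-q$ has a zero on the segment, put $\wh W_k=0$. The estimators of $W^{(q)}$ and $Z^{(q)}$ are $\wh W_0$ and $1+q\wh W_1$.
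\end{defn}

The estimators are real by conjugate symmetry. The cost of discrete observation will be measured by
\[
r_n=r_n(\psi)=\int_{\{u>0:\,\D_nh(u)>1\}}\min\big\{1,\,T_n^{-1/2}e^{8\D_nh(u)}\big\}\frac{\df u}{g(u)^2}.
\]
The following conditions are used only where they are named.
\begin{itemize}
\item[{\bf S}:] $\D_n\to0$ and $\sqrt{T_n}\,r_n\to0$.
\item[{\bf I[$\alpha$]}:] For the given $\alpha\in(0,2]$, $-\Re\psi(iu)\asymp u^\alpha$ as $u\to\infty$.
\end{itemize}
Condition I[2] is equivalent to $\s>0$. For $\alpha<2$, I[$\alpha$] covers stable and tempered stable jumps. Put
\[
d_n=\frac{\D_n}{\log T_n},\qquad
R_\alpha(U)=\begin{cases}U^{-1},&\alpha<1,\\ (U\log^2U)^{-1},&\alpha=1,\\ U^{1-2\alpha},&\alpha>1.\end{cases}
\]
For $0<\eta\le1$ with $\eta<\psi(a)-q$, let $\N_\eta(\psi)$ be the set of exponents
\[
\psi(\th)+\int_0^\infty(e^{-\th z}-1)\,\mu(\df z),\qquad \mu\ge0,\quad \mu((0,\infty))\le\eta.
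\]
They arise by adding independent claims of intensity at most $\eta$. Each $\N_\eta(\psi)$ lies in some $\C_M$.

\begin{lemma}\label{lem:r}
\begin{itemize}
\item[(a)] $r_n\lesssim d_n$ on $\C_M$, and $r_n=o(d_n)$ for each fixed $\psi$.
\item[(b)] Under {\rm I[$\alpha$]}, $r_n=O(R_\alpha(d_n^{-1/\alpha}))$ uniformly on $\N_\eta(\psi)$. For $\s>0$, this is $O(d_n^{3/2})$.
\item[(c)] Condition {\rm S} holds in each of the following cases:
\begin{itemize}
\item[(i)] $X$ is arbitrary and $n\D_n^3=O(\log^2T_n)$;
\item[(ii)] $\s>0$ and $n\D_n^4=o(\log^3T_n)$;
\item[(iii)] $h(u)=O(\log u)$ as $u\to\infty$, and $\D_n\to0$ at any speed.
\end{itemize}
\end{itemize}
\end{lemma}
\begin{proof}See Section \ref{pf:r}.\end{proof}

Case (iii) includes the Cram\'er--Lundberg and gamma risk processes.

\subsection{Main theorems}

\begin{thm}\label{thm:rate}
For every $M$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, $\psi\in\C_M$ and $K\ge1$,
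\[
\P\Big(\|\wh W_k-W_k\|_a>K\big(T_n^{-1/2}+r_n\big)\Big)\le\frac CK+\frac C{T_n}.
\]
In particular, $\|\wh W_k-W_k\|_a=O_p(T_n^{-1/2}+\D_n/\log T_n)$ uniformly on $\C_M$.
\end{thm}
\begin{proof}See Section \ref{pf:rate}.\end{proof}

\begin{thm}\label{thm:clt}
Suppose {\rm S}, and put
\[
S_k(x)=\frac1{T_n}\sum_{j=1}^n\big\{V_k(x+Y_j)-\E V_k(x+Y_j)\big\}.
\]
Then $\|\wh W_k-W_k+S_k\|_a=o_p(T_n^{-1/2})$, and
\[
\sqrt{T_n}\big(\wh W_0-W_0,\ \wh W_1-W_1\big)\toD(\G_0,\G_1)\quad\text{in }\B_a\times\B_a.
\]
The limit is centred Gaussian, and its covariance $\Sigma_{kl}(x,y)=\E[\G_k(x)\G_l(y)]$ is
\begin{equation}\label{cov}
\s^2V_k'(x)V_l'(y)+\int_0^\infty\{V_k(x-z)-V_k(x)\}\{V_l(y-z)-V_l(y)\}\,\nu(\df z),
\end{equation}
where the first term is zero if $\s=0$. The limit for $(W^{(q)},Z^{(q)})$ is thus $(\G_0,q\G_1)$.
\end{thm}
\begin{proof}See Section \ref{pf:clt}.\end{proof}

Let $(\psi_t)$ be a family of exponents with $\psi_0=\psi$, and let $W_{k,t}$ be the associated functions. An estimator $\check W_n$ of $W_k(x)$ is {\it regular} along this family if, for every $\tau\in\R$ and $t=\tau/\sqrt{T_n}$, the law of $\sqrt{T_n}(\check W_n-W_{k,t}(x))$ under $\psi_t$ converges to a limit that does not depend on $\tau$.

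\begin{thm}\label{thm:eff}
Suppose {\rm S}, and let $x>0$ and $\Sigma:=\Sigma_{kk}(x,x)>0$. There is a family $(\psi_t)$ along which $\wh W_k(x)$ is regular, and along which the limit law of every regular estimator based on the whole path of $X$ on $[0,T_n]$ is the convolution of $N(0,\Sigma)$ with some probability law.
\end{thm}
\begin{proof}See Section \ref{pf:eff}.\end{proof}

For the lower bounds, fix $x>0$. Call $v_n$ a {\it lower rate} over a class $\mathcal P$ of exponents if, for some $c_*>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check W_n}\ \sup_{\psi\in\mathcal P}\ \P_\psi\big(|\check W_n-W^{(q)}_\psi(x)|\ge c_*v_n\big)\ge\frac14,
\]
where the infimum is over all measurable functions of $Y_1,\dots,Y_n$.

\begin{thm}\label{thm:lower}
\begin{itemize}
\item[(a)] If $M\ge3+(q+2)/a$, then $T_n^{-1/2}+d_n$ is a lower rate over $\C_M$.
\item[(b)] If $\psi$ satisfies {\rm I[$\alpha$]}, then $T_n^{-1/2}+R_\alpha(d_n^{-1/\alpha}\vee\log T_n)$ is a lower rate over every $\N_\eta(\psi)$.
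\end{itemize}
\end{thm}
\begin{proof}See Section \ref{pf:lower}.\end{proof}

\begin{cor}\label{cor:sharp}
Consider the estimation of $W^{(q)}(x)$ for a fixed $x>0$.
\begin{itemize}
\item[(a)] Over $\C_M$, with $M$ as above, the minimax rate is $T_n^{-1/2}+\D_n/\log T_n$. A uniformly $\sqrt{T_n}$-consistent estimator exists if and only if $n\D_n^3=O(\log^2T_n)$.
\item[(b)] Under {\rm I[$\alpha$]}, such an estimator exists over $\N_\eta(\psi)$ if and only if $\sqrt{T_n}R_\alpha(d_n^{-1/\alpha})=O(1)$. For $\s>0$, this reads $n\D_n^4=O(\log^3T_n)$.
\item[(c)] Suppose {\rm I[$\alpha$]} and $\D_n=O((\log T_n)^{1-\alpha})$, which is no restriction on the step if $\alpha\le1$. Then the minimax rate over $\N_\eta(\psi)$ is $T_n^{-1/2}+R_\alpha(d_n^{-1/\alpha})$.
\end{itemize}
The estimator $\wh W_0$ attains all these rates without knowledge of $\alpha$.
\end{cor}
\begin{proof}
Combine Lemma \ref{lem:r} with Theorems \ref{thm:rate} and \ref{thm:lower}. For (b), note that $\sqrt{T_n}R_\alpha(\log T_n)\to\infty$. The assumption in (c) says that $\log T_n=O(d_n^{-1/\alpha})$.
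\end{proof}

We finally return to the setting of \cite{is24}. Let $X_t=ct+\s B_t-L_t$, where $L$ is a driftless subordinator and $c$ is known. Suppose that the jumps $z_1,z_2,\dots$ of $L$ on $[0,T_n]$ that exceed $\epsilon_n\to0$ are observed. Given an estimator $\wt\s_n^2$, define $\wt W_k$ by \eqref{est}, with $\wh U$ replaced by $T_n$ and $\wh\psi$ replaced by
\[
\wt\psi(\th)=c\th+\frac{\wt\s_n^2}2\th^2+\frac1{T_n}\sum_j(e^{-\th z_j}-1).
\]

\begin{thm}\label{thm:jumps}
Suppose that $\int_{(0,\epsilon_n]}z\,\nu(\df z)=o(T_n^{-1/2})$ and $\wt\s_n^2-\s^2=o_p(T_n^{-1/2})$, with $\wt\s_n^2=0$ if $\s=0$. Then $\sqrt{T_n}(\wt W_k-W_k)_{k=0,1}$ converges in law in $\B_a\times\B_a$ to a centred Gaussian process, whose covariance is the integral term of \eqref{cov}.
\end{thm}
\begin{proof}See Section \ref{pf:jumps}.\end{proof}

The first assumption is part of condition S2 in \cite{is24}, and Lemma A.1 there provides $\wt\s_n^2$ under their S1 and S2. Their estimator also treats $\s=0$ and $\s>0$ separately.

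\begin{remark}\label{rem:a}
A known upper bound for $\Phi(q)$ is not essential. Let $\wh a$ be the least integer $j\ge1$ with $\wh\vp(j)>e^{(q+1)\D_n}$, and let $\wh a=1$ if there is none. Since $\operatorname{Var}\wh\vp(j)=O(\D_n^2/T_n)$, we have $\D_n^{-1}\log\wh\vp(j)\to\psi(j)$ in probability for each $j$. So, with probability tending to one, $\wh a$ lies in a fixed finite subset of $(\Phi(q),\infty)$. The statistic $S_k$ does not depend on $a$, and by Lemma \ref{lem:psi}(d) neither does condition S. Hence Theorem \ref{thm:clt} holds with $\wh a$ in place of $a$, for uniform convergence on compact subsets of $(0,\infty)$.
\end{remark}

\begin{remark}
If $\alpha>1$ and $\D_n(\log T_n)^{\alpha-1}\to\infty$, our upper and lower bounds over $\N_\eta(\psi)$ agree only up to a power of $\log T_n$. We do not determine the exact local rate in that range. The point $x=0$ is not covered; in the model of \cite{is24}, $W^{(q)}(0)$ is $0$ if $\s>0$ and $1/c$ otherwise. We make no claim about the Laguerre estimator as $K\to\infty$.
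\end{remark}

\bigskip
\noindent{\bf\Large Appendix}\appendix

\medskip\noindent
We write $T=T_n$, $\D=\D_n$, $Y=Y_1$ and $\vp=e^{\D\psi}$. Throughout, $\psi\in\C_M$ and $n$ is large.

\section{Some auxiliary statistics}

\subsection{Estimator of $\vp$}

Put $D=(\wh\vp-\vp)/\D$ and $w(u)=g(u)\wedge\D^{-1}$, so that $w\gtrsim1$. Define
\[
\Xi(u)=w(u)^{-1/2}|D(\th_u)|+|D'(\th_u)|+|D''(\th_u)|,\qquad \Omega_n=\Big\{\sup_{|u|\le T}\Xi(u)\le T^{-7/16}\Big\}.
\]
Note that $[D]_u\lesssim g(u)\Xi(u)$.

\begin{lemma}\label{lem:D}
For even $p\ge2$, $j\ge1$ and $u\in\R$,
\[
\E|e^{\th_uY}-\vp(\th_u)|^p\lesssim\D w(u),\qquad \E|D(\th_u)|^p\lesssim(w(u)/T)^{p/2},\qquad \E|D^{(j)}(\th_u)|^p\lesssim T^{-p/2}.
\]
Moreover, $\P(\Omega_n^c)\lesssim T^{-1}$.
\end{lemma}
\begin{proof}
Every derivative of $\vp$ contains a factor $\D$. Hence
\begin{equation}\label{mom}
\E[Y^me^{paY}]=\vp^{(m)}(pa)\lesssim\D\qquad\text{for even }m\ge2.
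\end{equation}
Let $\xi=e^{\th_uY}-\vp(\th_u)$. By \eqref{Gbd},
\[
\E|\xi|^2=e^{\D\psi(2a)}\big(1-e^{-\D\Gamma(\th_u,\th_{-u})}\big)\lesssim\D w(u).
\]
Considering $Y\le1$ and $Y>1$ separately, we get $|\xi|^p\lesssim|\xi|^2+Y^2e^{paY}$. This proves the first bound.

Rosenthal's inequality states that $\E|\sum_{i\le n}\xi_i|^p\lesssim(n\E|\xi_1|^2)^{p/2}+n\E|\xi_1|^p$ for centred i.i.d.\ variables. Now $TD^{(j)}(\th_u)$ is a sum of $n$ centred copies of $Y^je^{\th_uY}$. Its $p$th absolute moment is therefore $\lesssim(Tw)^{p/2}+Tw$ for $j=0$. For $j\ge1$ it is $\lesssim T^{p/2}+T$, by \eqref{mom}. This gives the other two bounds.

For an integer $m\ge0$ and $u\in[m,m+1]$, we have $w(u)\ge w(m)$ and
\[
|D^{(j)}(\th_u)|\le|D^{(j)}(\th_m)|+\int_m^{m+1}|D^{(j+1)}(\th_v)|\,\df v.
\]
Thus $\E\sup_{[m,m+1]}\Xi^{32}\lesssim T^{-16}$. Since $\Xi$ is even, a union bound gives $\P(\Omega_n^c)\lesssim T\cdot T^{14}\cdot T^{-16}$.
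\end{proof}

\subsection{Estimator of $\psi$}

Put $\zeta=D/\vp$, and
\[
s(u)=(1+\D\rho(u))e^{\D\rho(u)}\Xi(u),\qquad I_n=\{u:|u|\le T,\ \D h(u)\le1\}.
\]

\begin{lemma}\label{lem:log}
For all $u$, we have $[\zeta]_u\lesssim g(u)s(u)$ and $\E s(u)\lesssim T^{-1/2}e^{4\D h(u)}$. On $\Omega_n$, the following hold for large $n$, uniformly on $\C_M$.
\begin{itemize}
\item[(a)] $I_n\subset[-\wh U,\wh U]$, and $\int_{\wh U}^\infty g^{-2}\,\df u\lesssim r_n+T^{-1}$.
\item[(b)] For $|u|\le\wh U$, we have $s(u)\lesssim T^{-5/16}\log T$ and $[\wh\psi-\psi-\zeta]_u\lesssim g(u)s(u)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $|\vp(\th_u)|=e^{\D\psi(a)-\D\rho(u)}$, and
\[
\vp\zeta'=D'-\D\psi'D,\qquad \vp\zeta''=D''-2\D\psi'D'+(\D^2\psi'^2-\D\psi'')D.
\]
Use $\D w\le1$, $\D|\psi'|^2\lesssim1+\D\rho$ and $|\psi''|\lesssim1$. At $\th_u$, this gives
\begin{equation}\label{zeta}
w^{-1/2}|\zeta|+|\zeta'|+|\zeta''|\lesssim s,
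\end{equation}
so $[\zeta]_u\lesssim gs$. The bound for $\E s$ follows from $(1+y)e^y\le e^{2y}$, $\rho\le2h$ and Lemma \ref{lem:D}.

On $\Omega_n$, for $|u|\le T$,
\begin{equation}\label{close}
|(\wh\vp-\vp)(\th_u)|\le\D^{1/2}\Xi(u)\le\tfrac12T^{-1/8}.
\end{equation}
Since $\vp(a)\ge1$, it follows that $\wh U>0$.

(a) If $\wh U=T$, use \eqref{tail}. If $\wh U<T$, then $|\vp(\th_{\wh U})|\le\frac32T^{-1/8}$ by \eqref{close}. Hence $e^{2\D h(u)}\ge e^{\D\rho(\wh U)}\ge\frac23T^{1/8}$ for all $u\ge\wh U$. For these $u$, we get $\D h(u)>1$ and $T^{-1/2}e^{8\D h(u)}\ge(2/3)^4$. Both claims follow.

(b) For $|u|\le\wh U$, \eqref{close} gives $|\vp(\th_u)|\ge\frac12T^{-1/8}$. So $e^{\D\rho(u)}\lesssim T^{1/8}$, which gives the bound for $s$. By \eqref{zeta}, $|\D\zeta|\lesssim s$, and thus $|\D\zeta|\le1/2$ for large $n$. Since $\wh\vp=\vp(1+\D\zeta)$,
\[
f:=\wh\psi-\psi=\D^{-1}\operatorname{Log}(1+\D\zeta)
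\]
with the principal logarithm, because both sides are continuous on the segment and real at $a$. Therefore
\[
|f-\zeta|\le\D|\zeta|^2,\qquad f'-\zeta'=-\frac{\D\zeta\zeta'}{1+\D\zeta},\qquad f''-\zeta''=-\frac{\D\zeta\zeta''}{1+\D\zeta}-\frac{\D\zeta'^2}{(1+\D\zeta)^2}.
\]
Each of these is $\lesssim s^2$ in modulus, by \eqref{zeta} and $\D w\le1$.
\end{proof}

\section{The linear statistics $S_0$ and $S_1$}

\begin{lemma}\label{lem:S}
We have $S_k=x^{-2}\I[(\th^{-k}F^2D)'']$. If $\psi$ is fixed and $\D\to0$, then $\sqrt T(S_0,S_1)\toD(\G_0,\G_1)$ in $\B_a\times\B_a$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:rep}(b) and Fubini's theorem,
\begin{equation}\label{summand}
V_k(x+Y)-\E V_k(x+Y)=\I[\th^{-k}F^2(e^{\th Y}-\vp)](x).
\end{equation}
Hence $S_k=\I[\th^{-k}F^2D]$. Two integrations by parts give the first claim. The boundary terms vanish, because $D$ and $D'$ are bounded on the line for each sample, while $F$ and $F'$ tend to zero.

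{\it Covariances.} As $\D\to0$,
\[
T\,\E[D(\th_u)D(\th_v)]=\D^{-1}\{\vp(\th_u+\th_v)-\vp(\th_u)\vp(\th_v)\}\to\Gamma(\th_u,\th_v).
\]
By Lemma \ref{lem:D}, the left side is $\lesssim(g(u)g(v))^{1/2}$ in modulus. Since $g^{-3/2}$ is integrable, dominated convergence gives
\[
T\,\E[S_k(x)S_l(y)]\to\frac1{4\pi^2}\iint e^{\th_ux+\th_vy}\,\frac{F(\th_u)^2}{\th_u^k}\,\frac{F(\th_v)^2}{\th_v^l}\,\Gamma(\th_u,\th_v)\,\df u\,\df v.
\]
Insert \eqref{Gamma} and integrate first in $u$ and $v$. This is allowed by the Cauchy--Schwarz inequality and \eqref{Gbd}. By Lemma \ref{lem:rep}(b), the result is \eqref{cov}, which in particular is finite.

{\it Finite-dimensional laws.} By Minkowski's inequality and Lemma \ref{lem:D}, the $L^4(\P)$-norm of \eqref{summand} is $\lesssim e^{ax}\D^{1/4}\int g^{-7/4}\,\df u$. The fourth moments of the summands of $\sqrt TS_k(x)$ thus add up to $O(n\D/T^2)\to0$. Lyapunov's theorem and the Cram\'er--Wold device apply.

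{\it Tightness.} Let $\Lambda_n(u)=\sqrt T(\th^{-k}F^2D)''(\th_u)$. By \eqref{second} and Lemma \ref{lem:D},
\[
\E|\Lambda_n(u)|\lesssim g(u)^{-2},\qquad \sup_n\E\int_{-R}^R|\Lambda_n'(u)|\,\df u<\infty\quad\text{for every }R.
\]
A bounded subset of $L^1(\R)$ is relatively compact if its tails are uniformly small and its derivatives are bounded in each $L^1(-R,R)$. By Markov's inequality, $(\Lambda_n)$ is therefore tight in $L^1(\R)$. By \eqref{L1}, $\sqrt TS_k$ is the image of $\Lambda_n$ under a fixed continuous map into $\B_a$, so it is tight as well.
\end{proof}

\section{Auxiliary lemmas and proofs}

\subsection{Proof of Lemma \ref{lem:psi}}\label{pf:psi}

On $\C_M$, $\psi$ and each of its derivatives are uniformly bounded at any fixed positive point. Also, $\psi'(a)\ge\psi(a)/a\ge1/(aM)$. Put $\nu_a(\df z)=e^{-az}\nu(\df z)$. For $\Re t\ge0$,
\[
\psi(a+t)-\psi(a)=\psi'(a)t+\frac{\s^2t^2}2+\int(e^{-tz}-1+tz)\,\nu_a(\df z).
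\]
By symmetry we may take $u\ge0$. Put
\[
G(u)=\psi'(a)u+\s^2u^2+\int(uz\wedge u^2z^2)\,\nu_a(\df z).
\]
Taking $t=u$ shows that $g\asymp1+G$. This gives the growth and doubling bounds in (a). Taking $t=iu$ gives
\[
\rho(u)=\frac{\s^2u^2}2+\int(1-\cos uz)\,\nu_a(\df z),\qquad \Im\psi(\th_u)=\psi'(a)u+\int(uz-\sin uz)\,\nu_a(\df z).
\]
All terms are nonnegative, and $(1-\cos y)+(y-\sin y)\asymp y\wedge y^2$ for $y>0$. Hence $|\psi(\th_u)-\psi(a)|\asymp G(u)$. Moreover,
\[
|\psi(\th_u)-q|\ge\max\{\psi'(a)u,\ M^{-1}-\psi''(a)u^2/2\}\gtrsim1.
\]
These two facts and the triangle inequality give $|\psi(\th_u)-q|\asymp1+G(u)$, which proves (a).

Part (b) follows from $1-\cos y\le2(1\wedge y^2)$ and $h(u)\le e^aG(u)+\nu((1,\infty))$.

For (c), note that $|\psi''(\th_u)|\le\psi''(a)=\s^2+\int z^2\,\nu_a(\df z)$, and that
\[
\psi'(\th_u)-\psi'(a)=i\s^2u+\int z(1-e^{-iuz})\,\nu_a(\df z).
\]
By the Cauchy--Schwarz inequality, the squared modulus of this difference is at most $2\psi''(a)\rho(u)$. The bound $|1-e^{-iy}|\le2\wedge y$ gives $|u\psi'(\th_u)|\le2G(u)$.

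For (d), integrate the elementary comparison
\[
u\int_0^u(1\wedge v^2z^2)v^{-2}\,\df v\asymp uz\wedge u^2z^2
\]
against $\nu$ over $z\le1$, and add $\s^2u^2$ to both sides. The range $v<1$ contributes $O(u)$. The jumps $z>1$ contribute $O(u)$ both to $G(u)$ and to the right side of (d). Since both sides of (d) are $\gtrsim u$, the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:r}}\label{pf:r}

Put $H(d)=\int_{\{u>0:\,h(u)>1/d\}}g^{-2}\,\df u$. If $h(u)\le1/(32d_n)$, then $e^{8\D h(u)}\le T^{1/4}$. Therefore
\begin{equation}\label{rH}
r_n\le T^{-1/4}H(\D)+H(32d_n).
\end{equation}
If the set defining $H(d)$ is not empty, it equals $(v,\infty)$ with $h(v)=1/d$. By \eqref{tail},
\begin{equation}\label{H}
H(d)\le\frac{a+v}{g(v)^2}=d\cdot\frac{h(v)}{g(v)}\cdot\frac{a+v}{g(v)}\lesssim d.
\end{equation}

(a) The first claim follows from \eqref{rH} and \eqref{H}, since $T^{-1/4}\D=o(d_n)$. Now fix $\psi$ and let $d\to0$. Either $H(d)$ is eventually zero, or $v\to\infty$. If $g(v)/v\to\infty$, the last factor in \eqref{H} tends to zero. Otherwise $g\asymp1+G$ forces $\s=0$ and $\int_0^1z\,\nu(\df z)<\infty$. Then $h(v)=o(v)$ by dominated convergence, and the middle factor tends to zero. In all cases $H(d)=o(d)$.

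(b) Since $1-y^{-1}\sin y\asymp1\wedge y^2$, we have $h(u)\asymp-u^{-1}\int_0^u\Re\psi(iv)\,\df v\asymp u^\alpha$ for large $u$. Lemma \ref{lem:psi}(d) then gives
\begin{equation}\label{R}
U/g(U)^2\asymp R_\alpha(U),\qquad U\ge2.
\end{equation}
These estimates are uniform on $\N_\eta(\psi)$, where $h$ and $g$ change by at most $\eta$. So $H(d)\lesssim R_\alpha(2\vee d^{-1/\alpha})$. The explicit form of $R_\alpha$ now gives $H(32d_n)\lesssim R_\alpha(d_n^{-1/\alpha})$ and $H(\D)\lesssim(\log T)^{3/\alpha}R_\alpha(d_n^{-1/\alpha})$. Insert these bounds in \eqref{rH}.

(c) The assumptions on the step in (i) and (ii) are $Td_n^2=O(1)$ and $Td_n^3\to0$. Each implies $\D\to0$, so (a) and (b) apply. In case (iii), the set $\{u>0:\D h(u)>1\}$ lies in $[u_n,\infty)$ for some $u_n\to\infty$, and $e^{8\D h(u)}\le u^{1/2}$ there for large $n$. Hence $\sqrt Tr_n\lesssim\int_{u_n}^\infty u^{-3/2}\,\df u\to0$. \qed

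\subsection{Proof of Theorem \ref{thm:rate}}\label{pf:rate}

Define the remainder $\mathcal R_n$ by
\begin{equation}\label{dec}
\wh W_k-W_k=-x^{-2}\I_{I_n}[(\th^{-k}F^2\zeta)'']+\mathcal R_n.
\end{equation}
Work on $\Omega_n$, and let $J=[-\wh U,\wh U]$. By Lemma \ref{lem:log}, we may apply Lemma \ref{lem:pert} with $f=\wh\psi-\psi$ at every $u\in J$. In particular, $\wh\psi-q$ has no zero on the segment. Using \eqref{second} to replace $f$ by $\zeta$, we obtain
\[
\Big|\Big\{\th^{-k}\Big(\frac1{\wh\psi-q}-F+F^2\zeta\Big)\Big\}''(\th_u)\Big|\lesssim\frac{s(u)^2}{g(u)^2},\qquad u\in J.
\]
Also, $|(\th^{-k}F^2\zeta)''(\th_u)|\lesssim s(u)g(u)^{-2}$ for all $u$. Lemma \ref{lem:rep}(a) and \eqref{L1} therefore give
\[
\|\mathcal R_n\|_a\lesssim T^{-5/8}\log^2T+\int_{J\setminus I_n}\frac{s(u)}{g(u)^2}\,\df u+\int_{\wh U}^\infty\frac{\df u}{g(u)^2}.
\]
On $J\setminus I_n$ we have $s\le1$ and $\D h>1$. So the middle term is at most $\int_{\{\D h>1\}}(1\wedge s)g^{-2}\,\df u$, whose mean is $\lesssim r_n$ by Lemma \ref{lem:log}. Together with Lemma \ref{lem:log}(a), this yields
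\begin{equation}\label{rem}
\E\big[\mathbf 1_{\Omega_n}\|\mathcal R_n\|_a\big]\lesssim r_n+T^{-5/8}\log^2T.
\end{equation}
On $I_n$ we have $\E s\lesssim T^{-1/2}$, so the first term on the right of \eqref{dec} has mean norm $\lesssim T^{-1/2}$. Markov's inequality and $\P(\Omega_n^c)\lesssim T^{-1}$ give the stated bound. The last assertion follows from Lemma \ref{lem:r}(a). \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{pf:clt}

Under S, \eqref{rem} gives $\|\mathcal R_n\|_a=o_p(T^{-1/2})$. By Lemma \ref{lem:S}, \eqref{L1} and \eqref{second},
\[
\sqrt T\,\E\big\|x^{-2}\I_{I_n}[(\th^{-k}F^2\zeta)'']-S_k\big\|_a\lesssim\int_{I_n}\frac{\sqrt T\,\E[\zeta-D]_u}{g(u)^3}\,\df u+\int_{I_n^c}\frac{\df u}{g(u)^2}.
\]
The last integral tends to zero, because each $u$ eventually lies in $I_n$. The first integrand is $\lesssim g(u)^{-2}$ on $I_n$, by Lemmas \ref{lem:D} and \ref{lem:log}. It tends to zero for fixed $u$, since $[\zeta-D]_u\le[\vp^{-1}-1]_u[D]_u$ and $[\vp^{-1}-1]_u\to0$. Dominated convergence and \eqref{dec} prove the expansion. Lemma \ref{lem:S} and the symmetry of the Gaussian law give the limit. \qed

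\subsection{Proof of Theorem \ref{thm:eff}}\label{pf:eff}

Put $\kappa(z)=V_k(x-z)-V_k(x)$ and $\ell=\s V_k'(x)$, with $\ell=0$ if $\s=0$. Then $\kappa$ is bounded on $(0,\infty)$, and $\Sigma=\ell^2+\int\kappa^2\,\df\nu$. Let
\[
\psi_t=\psi+t\dot\psi,\qquad \dot\psi(\th)=\s\ell\th+\int(e^{-\th z}-1)\kappa(z)\,\nu(\df z).
\]
For small $|t|$, these are Laplace exponents in a common $\C_M$, with L\'evy measures $(1+t\kappa)\nu$. The Cauchy--Schwarz inequality and \eqref{Gbd} give $|\dot\psi(\th_u)|^2\le\Sigma\,\Gamma(\th_u,\th_{-u})=O(g(u))$. By Lemma \ref{lem:rep}(b) and Fubini's theorem, $\I[\th^{-k}F^2\dot\psi](x)=\Sigma$. Lemma \ref{lem:rep}(c) and dominated convergence now give
\begin{equation}\label{deriv}
W_{k,t}(x)=W_k(x)-t\Sigma+o(t).
\end{equation}

By Girsanov's theorem for L\'evy processes \cite[Theorems 33.1 and 33.2]{sato}, the log-likelihood ratio of $\psi_t$ to $\psi$ for the path on $[0,T]$ is
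\[
t\ell B_T-\frac{t^2\ell^2T}2+\int_0^T\!\!\int\log(1+t\kappa)\,\df\wt N+T\int\{\log(1+t\kappa)-t\kappa\}\,\df\nu.
\]
Take $t=\tau/\sqrt T$. Since $\kappa$ is bounded and square integrable, this equals
\[
\frac\tau{\sqrt T}\Big(\ell B_T+\int_0^T\!\!\int\kappa\,\df\wt N\Big)-\frac{\tau^2\Sigma}2+o_p(1).
\]
The expression in brackets is a centred L\'evy process at time $T$, with variance $T\Sigma$. So the family is locally asymptotically normal with information $\Sigma$. H\'ajek's convolution theorem \cite[Theorem 3.11.2]{vw} says that, for a parameter with derivative $\gamma$ in such a family, the limit law of each regular estimator has $N(0,\gamma^2/\Sigma)$ as a convolution factor. Here $\gamma=-\Sigma$, by \eqref{deriv}.

It remains to check that $\wh W_k(x)$ is regular. By contiguity, the expansion in Theorem \ref{thm:clt} persists under $\psi_t$, with $S_k$ still defined through $\psi$. Since $|e^{\D\psi_t}-e^{\D\psi}|\lesssim\D|t\dot\psi|$ on the line, dominated convergence gives
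\[
\E_{\psi_t}\big[\sqrt TS_k(x)\big]=\sqrt T\,\I\big[\th^{-k}F^2\D^{-1}(e^{\D\psi_t}-e^{\D\psi})\big](x)\to\tau\Sigma.
\]
The variance and fourth moment calculations in Lemma \ref{lem:S} also hold under $\psi_t$. Indeed, Lemma \ref{lem:D} is uniform on $\C_M$, the functions $g$ for $\psi_t$ and $\psi$ are comparable, and $\psi_t\to\psi$ pointwise. Thus $\sqrt TS_k(x)\toD N(\tau\Sigma,\Sigma)$ under $\psi_t$. With \eqref{deriv}, we conclude that $\sqrt T(\wh W_k(x)-W_{k,t}(x))\toD N(0,\Sigma)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

In this section, constants may also depend on $x$ and $\eta$. Call two exponents {\it close} if the corresponding laws of $(Y_1,\dots,Y_n)$ differ by at most $1/2$ on every event. Suppose that two close exponents have values of $W^{(q)}(x)$ at distance $2v$. Then every estimator errs by at least $v$, with probability at least $1/4$, under one of them. It therefore suffices to construct close pairs.

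\begin{lemma}\label{lem:two}
There is a constant $A$ such that the following holds for large $n$. Suppose that $\N_\eta(\psi)\subset\C_M$, that $A\log T\le U\le T$, and that
\begin{equation}\label{damp}
-\D\Re\psi(iu)\ge4\log T\qquad\text{for all }|u|\ge U/2.
\end{equation}
Then there are close exponents $\psi_\pm\in\N_\eta(\psi)$ whose $q$-scale functions satisfy $|W_+(x)-W_-(x)|\gtrsim U/g(U)^2$. Here $\psi$ and $U$ may depend on $n$.
\end{lemma}
\begin{proof}
{\it Construction.} Let $\e\in(0,1/4]$ be a constant and $\vartheta$ a phase, both chosen below. Put $A=8/(\e x)$ and $L=8x^{-2}\log T$. The Fej\'er kernel $\phi(y)=(1-\cos\e Uy)/(\pi\e Uy^2)$ is a probability density with Fourier transform $(1-|v|/(\e U))_+$. Define $m$ on $\R$ by
\[
m(x+y)=\frac\eta2\cos(Uy+\vartheta)\,\phi(y)\,e^{ay-Ly^2/2}.
\]
Then $\|m\|_1\le\frac\eta2e^{a^2/(2L)}\le\eta$ and $\int z^2|m(z)|\,\df z\lesssim1$. Moreover,
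\begin{equation}\label{neg}
\int_{-\infty}^0|m(z)|\,\df z\le\int_{-\infty}^0e^{-az}|m(z)|\,\df z\le e^{-Lx^2/2}=T^{-4}.
\end{equation}
Let $\mu_\pm$ be the positive and negative parts of $m(z)\,\df z$ on $(0,\infty)$, and let $\psi_\pm\in\N_\eta(\psi)$ be the corresponding exponents.

With $\xi$ standard normal, put
\[
\chi(v)=\int e^{-ivy}\phi(y)e^{-Ly^2/2}\,\df y=\E\Big(1-\frac{|v-\sqrt L\xi|}{\e U}\Big)_+.
\]
This function is even, takes values in $[0,1]$, and has integral $\e U$. By the choice of $A$, we have $\P(\sqrt L|\xi|\ge\e U)\le2T^{-4}$. Hence
\begin{equation}\label{chi}
\chi(v)\le2T^{-4}\quad(|v|\ge2\e U),\qquad \int_{|v|\le2\e U}\chi(v)\,\df v\ge\frac{\e U}2.
\end{equation}
The identity $e^{ay-Ly^2/2}=e^{a^2/(2L)}\E e^{i\sqrt L\xi(y-a/L)}$ shows that the Fourier transform of $m$ satisfies
\[
|\mathcal Fm(u)|\le\chi(u-U)+\chi(u+U).
\]
So $\|\mathcal Fm\|_2^2\lesssim U$, and $|\mathcal Fm(u)|\le4T^{-4}$ for $|u|\le U/2$. Taking $u=0$ and using \eqref{neg}, we find that
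\begin{equation}\label{mass}
m_0:=\int_0^\infty m(z)\,\df z=O(T^{-4}).
\end{equation}

{\it Separation.} By \eqref{neg} and \eqref{mass}, uniformly in $u$,
\[
(\psi_+-\psi_-)(\th_u)=\frac\eta4e^{-\th_ux}\big\{e^{i\vartheta}\chi(u-U)+e^{-i\vartheta}\chi(u+U)\big\}+O(T^{-4}).
\]
Put $F_\pm=1/(\psi_\pm-q)$, so that $\int|(F_+F_-)(\th_u)|\,\df u\lesssim1$. Lemma \ref{lem:rep}(c), conjugate symmetry and \eqref{chi} give
\[
W_+(x)-W_-(x)=-\frac\eta{4\pi}\Re\int_{|u-U|\le2\e U}e^{i\vartheta}(F_+F_-)(\th_u)\,\chi(u-U)\,\df u+O(T^{-4}).
\]
On the range of integration, Lemma \ref{lem:psi}(a) and (c) give $|\psi_\pm(\th_u)-\psi(\th_U)|\le2\eta+C\e g(U)$, where $C$ does not depend on $\e$. Also, $|\psi(\th_U)-q|\asymp g(U)\to\infty$. We can thus fix $\e$ so that, on this range and for large $n$,
\[
\big|(F_+F_-)(\th_u)/F(\th_U)^2-1\big|\le\tfrac12.
\]
Choose $\vartheta$ so that $e^{i\vartheta}F(\th_U)^2>0$. By \eqref{chi}, the real part of the integral is at least $\e U|F(\th_U)|^2/4\gtrsim U/g(U)^2$. Since $U/g(U)^2\gtrsim U^{-3}\ge T^{-3}$, the error term is negligible.

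{\it Closeness.} Let $P$ be the law of $-X_\D$ under $\psi$. Under $\psi_\pm$, this law becomes $P*\exp(Q_\pm)$, where $Q_\pm=\D(\mu_\pm-\mu_\pm(\R)\delta_0)$ and $\exp$ is the convolution exponential. We have
\[
\exp(Q_+)-\exp(Q_-)=(Q_+-Q_-)*\int_0^1\exp\big(tQ_++(1-t)Q_-\big)\,\df t,
\]
and the integral is a probability measure. By \eqref{neg} and \eqref{mass}, the two laws of the whole sample thus differ in variation norm by at most
\begin{equation}\label{tv}
n\|P*(Q_+-Q_-)\|\le T\|P*m\|_1+O(T^{-3}).
\end{equation}
Write $P=P'*P''$, where $P''$ is the compound Poisson law of the jumps larger than one. Put $f=P'*m$, so that $\|P*m\|_1\le\|f\|_1$. The second moment of $P'$ is uniformly bounded, and so $\int z^2|f(z)|\,\df z\lesssim1$. Since $|\mathcal FP''|\ge e^{-2\bar\D M}$, \eqref{damp} gives $|\mathcal FP'(u)|\lesssim T^{-4}$ for $|u|\ge U/2$. Plancherel's theorem and the two bounds for $\mathcal Fm$ yield $\|f\|_2^2\lesssim UT^{-8}\le T^{-7}$. Consequently,
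\[
\|f\|_1\le\sqrt{2T}\,\|f\|_2+T^{-2}\int z^2|f(z)|\,\df z\lesssim T^{-2},
\]
and \eqref{tv} tends to zero.
\end{proof}

We now prove the theorem.

{\it The term $T^{-1/2}$.} Fix $\psi$ and $\eta$. Consider the two elements of $\N_\eta(\psi)$ with $\mu=\lambda_j\delta_{2x}$, where $\lambda_0=\eta/2$ and $\lambda_1=\lambda_0+\frac12\sqrt{\eta/T}$. Given the number of added jumps on $[0,T]$, the data have the same law in both models. The Kullback--Leibler divergence between the two Poisson laws of this number is at most $T(\lambda_1-\lambda_0)^2/\lambda_0=1/2$. By Pinsker's inequality, the exponents are close. By Lemma \ref{lem:rep}(b), (c) and dominated convergence, their scale functions differ at $x$ by
\[
(\lambda_1-\lambda_0)\{V_0(x)-V_0(-x)+o(1)\}\gtrsim T^{-1/2},
\]
where $V_0$ belongs to the model with $\lambda_0$, and $V_0(x)>0=V_0(-x)$. So $T^{-1/2}$ is a lower rate over $\N_\eta(\psi)$.

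{\it Part (a).} Let $c_0=1+(q+2)/a$. For $\lambda>0$, consider the Cram\'er--Lundberg exponent
\[
\psi(\th)=c_0\th-\frac{\lambda\th}{\lambda+\th},\qquad \nu(\df z)=\lambda^2e^{-\lambda z}\,\df z.
\]
Here $\int z\,\nu(\df z)=1$ and $\psi(a)\ge q+2$. Hence $\N_1(\psi)\subset\C_M$ for every $\lambda$ when $M\ge c_0+2$. Taking $\lambda=1$ gives the term $T^{-1/2}$, so only those $n$ with $d_n\ge T^{-1/2}$ remain. For them, take $U=2\lambda=(16\vee A\bar\D)/d_n$. Then $A\log T\le U\le T$ for large $n$. Condition \eqref{damp} holds, because
\[
-\Re\psi(iu)=\frac{\lambda u^2}{\lambda^2+u^2}\ge\frac\lambda2\qquad\text{for }|u|\ge\lambda.
\]
As $g(U)\le c_0(a+U)$, Lemma \ref{lem:two} gives a separation $\gtrsim1/U\asymp d_n$.

{\it Part (b).} Put $U_n=d_n^{-1/\alpha}\vee\log T$. Only those $n$ with $R_\alpha(U_n)\ge T^{-1/2}$ remain, and for them $U_n\lesssim\sqrt T$. By I[$\alpha$], $U=A'U_n$ satisfies the assumptions of Lemma \ref{lem:two} if the constant $A'$ is large. By \eqref{R}, the separation is $\gtrsim R_\alpha(U_n)$. \qed

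\subsection{Proof of Theorem \ref{thm:jumps}}\label{pf:jumps}

Write $\wt\psi-\psi=\wt D+f_n$, where
\[
\wt D(\th)=\frac1T\int_0^T\!\!\int_{z>\epsilon_n}(e^{-\th z}-1)\,\df\wt N,\qquad f_n(\th)=\frac{\wt\s_n^2-\s^2}2\th^2-\int_{(0,\epsilon_n]}(e^{-\th z}-1)\,\nu(\df z).
\]
We have $[e^{-\th z}-1]_u\lesssim zg(u)$, and $[\th^2]_u\lesssim g(u)$ if $\s>0$. The assumptions thus give $\sup_u[f_n]_u/g(u)=o_p(T^{-1/2})$.

For deterministic $f$ and $p\ge2$, Kunita's inequality \cite[Theorem 4.4.23]{app} states that
\[
\E\Big|\int_0^T\!\!\int f(z)\,\df\wt N\Big|^p\lesssim\Big(T\int|f|^2\,\df\nu\Big)^{p/2}+T\int|f|^p\,\df\nu.
\]
Apply it to $f(z)=\mathbf 1_{\{z>\epsilon_n\}}\partial_\th^j(e^{-\th z}-1)$ at $\th=\th_u$. For each $j$, this function is uniformly bounded. Moreover, $\int|f|^2\,\df\nu\lesssim g(u)$ for $j=0$, by \eqref{Gbd}, and $\int|f|^2\,\df\nu\lesssim1$ for $j\ge1$. So the bounds for $D$ and $D^{(j)}$ in Lemma \ref{lem:D} hold for $\wt D$, with $w$ replaced by $g$. The last step of that proof then gives $\sup_{|u|\le T}[\wt D]_u/g(u)=O_p(T^{-7/16})$.

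Apply Lemma \ref{lem:pert} on $[-T,T]$, and \eqref{second} and \eqref{tail} on its complement. This gives
\[
\big\|\wt W_k-W_k+x^{-2}\I[(\th^{-k}F^2\wt D)'']\big\|_a=O_p(T^{-7/8})+o_p(T^{-1/2}).
\]
The tightness argument in Lemma \ref{lem:S} uses only the moment bounds just established. So $\sqrt T$ times the linear term is tight in $\B_a$. Integrating by parts as in that lemma, we see that the linear term equals
\[
\frac1T\int_0^T\!\!\int_{z>\epsilon_n}\{V_k(x-z)-V_k(x)\}\,\df\wt N.
\]
The integrand lies in $L^2(\nu)$. For fixed $x$, dropping the restriction $z>\epsilon_n$ therefore changes this by $o_p(T^{-1/2})$. The central limit theorem for square integrable L\'evy processes identifies the finite-dimensional limits. \qed

\end{document}
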